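# The Linear Capacity and Stability Region of the Three-Flow Downlink With Varying Channel Quality and Rate Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station sends three flows to three clients over a broadcast packet erasure channel with ACK feedback. The channel quality is i.i.d., takes finitely many values, and is known before each transmission, and the base station may adapt its rate. Optimal inter-session network coding (INC) for this setting has been known for two flows.

We determine the capacity region of *linear* codes for three flows, allowing any finite field, any splitting of packets, and any correlation among the erasures. The region is an explicit linear program with six inequalities per flow. It is achieved by 34 operations on half-packets. For bounded i.i.d. arrivals that can be zero in a slot, a queue-length-based scheduler keeps the expected backlog bounded at every interior point. The results extend to multicast demands and uncoded side information.

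Unlike the two-flow case, linear coding on whole packets can fall short of the Shannon capacity, and linear coding of any kind can fall short of the degraded-channel outer bound. Whether nonlinear codes can enlarge the region remains open.

## I. Introduction

A downlink client often overhears packets meant for others, and INC turns those packets into throughput. For a channel of fixed quality, the capacity is known for up to three flows [2], [3]. Practical channels vary, and the source should then choose its coding operation according to the current quality.

Kuo and Wang [1] divide this design problem into two challenges. **Challenge 1** is to find a finite set of operations that attains the best block-code throughput. **Challenge 2** is to schedule those operations stably under dynamic arrivals. Building on the capacity result of Wang and Han [4], they solve both for two flows. Their key operation, Premixing, adds two packets that nobody has heard yet.

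A third flow creates a new difficulty. Suppose the source premixes $x_1+x_2$ and only receiver 3 hears it. The three receivers are now tied to $x_1$, $x_2$ and $x_1+x_2$. No two of these have anything in common, yet any two determine the third. A list of who has overheard which packet cannot describe this state. It needs its own queue and its own operations, and it imposes new limits on throughput.

This work solves both challenges for three flows, within the class of linear codes. The model is stated in Section II.

*Contribution 1:* We characterize the linear capacity region for every such channel by a linear program with 14 variables per transmission mode (Proposition 3). The converse covers all fields and all ways of splitting packets.

*Contribution 2:* We give 34 operations that achieve the region. They split each packet into two halves and work over any field with at least three elements.

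*Contribution 3:* We give a back-pressure scheduler with 15 queues. It needs neither the arrival rates nor the frequencies of the channel qualities. At distance $\epsilon$ from the boundary, its mean total queue length is $O(1/\epsilon)$ (Proposition 2).

*Contribution 4:* We evaluate the three-flow version of the motivating example of [1]. At one parameter value the Shannon capacity is $1/4$ packet per flow per slot, and our scheme approaches it. No linear code on whole packets exceeds $211/856$ there (Proposition 5).

Section II gives the model and earlier results. Sections III and IV present the operations and the scheduler, and Section V combines them. Section VI treats the example, and Section VII concludes. Most proofs are in the appendices.

## II. Problem Formulation and Existing Results

### A. Problem Formulation

Throughout, $\{i,j,k\}=\{1,2,3\}$. Flow $i$ is intended for receiver $i$.

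*Time-Varying Channel:* The quality is i.i.d. over slots. It takes each of finitely many values $c$ with probability $f_c>0$, and the source learns it at the start of the slot.

*Rate Adaptation:* Under quality $c$, the source picks a *mode* $m$ from a finite set $\mathcal M_c$. These sets are disjoint. Mode $m$ carries $b_m$ packets in the slot, all of which reach the same random set $S\subseteq\{1,2,3\}$. The law of $S$ is arbitrary and, given the past, depends only on $m$. We assume that each receiver can be reached in some mode. Omitting the index $m$, we write

$$p_i=\mathsf P(i\in S),\quad p_{ij}=\mathsf P(S\cap\{i,j\}\ne\emptyset),\quad p=\mathsf P(S\neq\emptyset),\quad q_i=\mathsf P(S=\{i\}).$$

*Acknowledgement:* The source learns $S$ at the end of the slot.

*Linear Codes:* A packet consists of $N$ symbols from a finite field $\mathbb F$. Every transmitted symbol is a linear form in the message symbols. The modes and forms may depend on the qualities seen so far, on the ACKs, and on randomness independent of the messages. Receivers know the coefficients, and header overhead is ignored. A *whole-packet* code has $N=1$.

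A vector $\mathbf R=(R_1,R_2,R_3)$ is linearly achievable if, for some $\mathbb F$ and $N$, there are $n$-slot codes that deliver $\lceil nR_i\rceil$ packets to each receiver $i$ with probability tending to one. The closure of these vectors is the *linear capacity region*.

*Dynamic Arrivals:* In the dynamic problem, the vector of arrivals at the end of each slot is i.i.d., bounded, and independent of the channel. It has mean $\mathbf R$ and is zero with positive probability.

### B. Existing Results

For two flows, [4] gives the capacity region, and [1] gives a dynamic scheme whose queues grow sublinearly. Heindlmaier and Saeedi Bidokhti [5] treat two flows over channels with memory. Papadopoulos and Georgiadis [6] treat two receivers with linear side information. For more flows, [2], [3] solve three receivers with fixed quality, and Geng et al. [7] give outer bounds for multiple-input channels. To our knowledge, the linear capacity region for three flows with varying quality has not been determined before.

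Closest in method is the work of Yao and Jafar [8] on three-user computation broadcast, which has a noiseless channel and no feedback. They also attach to each user the span of what it knows and wants, and the subspaces in our Table I appear in their solution. Here those subspaces change randomly and must be steered. Lashgari, Tandon and Avestimehr [9] prove converses for linear codes on the three-user multi-antenna channel with hybrid channel knowledge.

## III. The Proposed INC Operations

### A. Configurations

A *configuration* is a triple $A=(A_1,A_2,A_3)$ of subspaces that span a finite-dimensional space $V$. One should think of $A_i$ as everything that receiver $i$ knows or still has to learn. We use eight basic configurations, called *types*.

- For nonempty $\tau\subseteq\{1,2,3\}$, type $\tau$ has $V=\langle x_\tau\rangle$. Here $A_i=V$ for $i\in\tau$, and $A_i=0$ otherwise.
- Type $T$ is a plane with $A_i=\langle t_i\rangle$ and $t_1+t_2+t_3=0$. It is the state described in the introduction.

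The following classical fact holds over every field; see [8, Lemma 2] for a proof.

**Lemma 1.** *Every configuration is a direct sum of copies of the eight types.*

Five types have $A_i\neq0$. We order them for flow $i$ by

$$i\ \prec\ T\ \prec\ ij,\ ik\ \prec\ 123,$$

with $ij$ and $ik$ incomparable. If $\tau\preceq\tau'$, there is a linear map from type $\tau$ to type $\tau'$ that sends each $A_l$ into $A_l$ and is bijective on $A_i$. Such maps are obtained by composing $x_i\mapsto t_i$, then $(t_i,t_j,t_k)\mapsto(x_{ij},-x_{ij},0)$, then $x_{ij}\mapsto x_{123}$.

This order has six nonempty down-sets $\mathcal D_1,\dots,\mathcal D_6$, which we call the *cuts* of flow $i$. Table I attaches a subspace $L_r\subseteq A_i$ to each. In any decomposition into types, $L_r$ is spanned by the lines $A_i$ of the summands whose type lies outside $\mathcal D_r$.

### B. Operations and Their Progress

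An *operation* is a configuration together with a subspace $X\subseteq V$ to be transmitted. If the set $S$ receives it, put $Z_i=X$ for $i\in S$ and $Z_i=0$ otherwise. The new configuration is $A_i^S=A_i+Z_i$. The *progress* of flow $i$ across cut $r$ is

$$\delta_{i,r}(S)=\dim A_i/L_r-\dim A_i^S/(L_r^S+Z_i),\tag{1}$$

where $L_r^S$ is computed in $A^S$. Thus $\delta_{i,r}(S)$ is the dimension of the kernel of the natural surjection $A_i/L_r\to A_i^S/(L_r^S+Z_i)$. It is nonnegative and nondecreasing in $S$.

There are infinitely many operations, but their progress depends on only 14 numbers. Write $[U|U']=\dim (U+U')/U'$ and

$$\theta_S=\sum_{i\in S}[X|A_i]-\dim\frac{A_1^S\cap A_2^S\cap A_3^S}{A_1\cap A_2\cap A_3}.$$

The *parameter vector* $\pi$ of the operation consists of

$$\ell=\dim X,\qquad \theta=\theta_{\{1,2,3\}},\qquad g_i=[X|A_i],\qquad e_i=[X|A_j+A_k],$$

$$\varphi_i=\theta-\theta_{\{i\}},\qquad \gamma_i=g_j+g_k-\varphi_i-[X|A_j\cap A_k].$$

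Let $\Pi$ be the cone of nonnegative vectors $(\ell,\theta,g,e,\varphi,\gamma)$ that satisfy, for each $i$,

$$g_i\le\ell,\qquad e_i\le\varphi_i,\qquad \varphi_j+\varphi_k\le\theta\le g_i+\varphi_i,\qquad \gamma_i\ge g_j+g_k-\varphi_i-\ell.\tag{2}$$

**Table I.** The cuts of flow $i$. Here $u_i=p\theta-q_j\varphi_j-q_k\varphi_k$.

| $r$ | $\mathcal D_r$ | $L_r$ | $\Delta^m_{i,r}(\pi)$ |
|---|---|---|---|
| 1 | $i$ | $A_i\cap(A_j+A_k)$ | $p\,e_i$ |
| 2 | $i,T$ | $(A_i\cap A_j)+(A_i\cap A_k)$ | $u_i-p_{ik}e_j-p_{ij}e_k$ |
| 3 | $i,T,ik$ | $A_i\cap A_j$ | $p_{ij}(g_j-e_k)$ |
| 4 | $i,T,ij$ | $A_i\cap A_k$ | $p_{ik}(g_k-e_j)$ |
| 5 | $i,T,ij,ik$ | $A_1\cap A_2\cap A_3$ | $p_{ij}g_j+p_{ik}g_k-u_i-q_i\gamma_i$ |
| 6 | all five types | $0$ | $p_i(\ell-g_i)$ |

**Lemma 2.** *Every operation has $\pi\in\Pi$. In mode $m$, its expected progress is $\mathsf E\,\delta_{i,r}(S)=\Delta^m_{i,r}(\pi)$.*

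The proof is in Appendix A.

**Definition.** The region $\mathcal R$ consists of all $\mathbf R\ge0$ for which there are vectors $\pi_m\in\Pi$, one per mode, such that

$$\sum_{m\in\mathcal M_c}\frac{\ell_m}{b_m}\le f_c\quad\text{for all }c,\qquad\qquad R_i\le\sum_m\Delta^m_{i,r}(\pi_m)\quad\text{for all }i,r.\tag{3}$$

Here $\ell_m$ is the $\ell$-coordinate of $\pi_m$.

**Proposition 1.** *Every linearly achievable rate vector lies in $\mathcal R$. So does the arrival rate of any dynamic linear scheme whose expected number of undecoded packets at time $n$ is $o(n)$.*

The proof is in Appendix C.

### C. Thirty-Four Operations Suffice

Table II lists our operations. Each uses one summand for every $x_\tau$ that appears, and one summand of type $T$ for each of the letters $t,t'$ that appears. Rows (b), (c) and (h) are shown for index 1, and their cyclic shifts are included in the count. In row (a), $x_i+t_j$ is taken once for each $i$, with either $j\ne i$.

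**Table II.** The operations, over a field with $|\mathbb F|\ge3$.

| Row | Basis of $X$ | $\ell$ | $g$ | $\varphi$ | $\theta$ | Count |
|---|---|---|---|---|---|---|
| (a) | $x_1+x_2+x_3$, or $x_i+x_j$, or $x_i+t_j$, or $t_1+t_2'$ | 1 | (1,1,1) | (1,1,1) | 2 | 8 |
| (b) | $x_1$, or $t_1$ | 1 | (0,1,1) | (1,0,0) | 1 | 6 |
| (c) | $x_1+x_{23}$, or $t_1+x_{23}$ | 1 | (1,1,1) | (1,0,0) | 1 | 6 |
| (d) | $t_1+\alpha t_2$, for a fixed $\alpha\notin\{0,1\}$ | 1 | (1,1,1) | 0 | 1 | 1 |
| (e) | $\sum_{i\in I}x_{jk}$ for $I\ne\emptyset$, or $x_{123}$ for $I=\emptyset$ | 1 | $\mathbf 1_I$ | 0 | 0 | 8 |
| (f) | $(x_{12}+x_{23},\ x_{13}+x_{23})$ | 2 | (1,1,1) | 0 | 0 | 1 |
| (g) | $(t_1,\ t_2)$ | 2 | (1,1,1) | 0 | 1 | 1 |
| (h) | $(t_2+x_{23},\ t_3)$ | 2 | (2,1,1) | 0 | 1 | 3 |

In every row, $e_i=1$ if $x_i$ appears and $e_i=0$ otherwise. Also $\gamma_i=(g_j+g_k-\varphi_i-\ell)^+$, the smallest value that (2) allows.

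The entries are checked by computing triple intersections. In row (h), for example, reception by everyone makes each $A_i$ the whole three-dimensional space, so $\theta=4-3=1$. Reception by receiver 1 alone makes the intersection $\langle x_{23}\rangle$, so $\theta_{\{1\}}=2-1=1$. Reception by receiver 2 or 3 alone leaves it zero.

The operation $x_i+x_j$ is the Premixing of [1]. Row (f) sends two combinations of three pairwise symbols, as in the second phase of the scheme of Maddah-Ali and Tse [10]. Here they occupy the two halves of one packet and are therefore erased together.

**Lemma 3.** *Let $\pi\in\Pi$ have each $\gamma_i$ at its smallest allowed value. Then $\pi$ is a nonnegative combination of the 34 parameter vectors in Table II.*

The proof is in Appendix B. Lowering $\gamma_i$ never violates (3), so these operations generate all of $\mathcal R$.

## IV. The Proposed Scheduling Solution

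Fix $|\mathbb F|\ge3$ and $N=2$, so that a symbol is half a packet. For binary packets whose length is a multiple of four, one can run the scheme in parallel over $\mathrm{GF}(4)$.

### A. Tokens and Queues

A *token* of type $\tau$ is a linear map $\sigma$ from the space of type $\tau$ to the space of linear forms in the message symbols. Flow $i$ keeps one queue for each of its five types, of length $Q_{i,\tau}$. The *wanted form* of a flow-$i$ token is the image of the generator of $A_i$. Each arriving symbol of flow $i$ becomes a token of type $i$. The queues start empty.

Let $Y_i$ be the span of the forms received by receiver $i$. Let $\hat A_i$ be spanned by $Y_i$ and the wanted forms of all flow-$i$ tokens. The scheme maintains two invariants.

- **(I1)** $\hat A_i$ contains every flow-$i$ symbol that has arrived.
- **(I2)** $\sigma(A_l)\subseteq\hat A_l$ for every token $\sigma$ of every flow, and every $l$.

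By (I1), receiver $i$ can decode everything whenever its five queues are empty.

### B. The Proposed Scheduler

Let $|Q|$ be the total queue length. With probability $1/(1+|Q|)$, a slot is a *flush slot*. The source then takes a token from the first nonempty queue, say of flow $i$, and sends its wanted form in an available mode that maximizes $p_i$. It deletes the token if receiver $i$ hears it. If $Q=0$, the source idles.

Every other slot has four steps. They follow the back-pressure principle of [11], applied to cuts.

*Step 1 (Select).* Put $w_i(\tau)=\max_{\tau'\succeq\tau}Q_{i,\tau'}$. The upper level sets of $w_i$ are cuts, so they give a representation

$$w_i=\sum_r\lambda_{i,r}\mathbf 1_{\mathcal D_r},\qquad \lambda_{i,r}\ge0,\qquad \sum_r\lambda_{i,r}=\max_\tau Q_{i,\tau}.$$

Choose an available mode and an operation of Table II that maximize

$$\frac{2b_m}{\ell}\sum_{i,r}\lambda_{i,r}\,\Delta^m_{i,r}(\pi).\tag{4}$$

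The slot carries $2b_m/\ell$ copies of this operation.

*Step 2 (Load).* Treat the summands of these copies one at a time. For a summand of type $\tau$, each flow $i$ with $A_i\ne0$ takes a token from a queue $\tau'\succeq\tau$ that attains $w_i(\tau)$. It converts this to a token $\sigma_i$ of type $\tau$ by composing with the map of Section III-A. If that queue has run out, it takes $\sigma_i=0$.

Replace all the $\sigma_i$ by one common token $\sum_i\alpha_i\sigma_i$, with coefficients chosen so that no $\hat A_i$ changes. Loaded tokens count toward $\hat A_i$ until the slot ends.

*Step 3 (Send).* For each copy, the loaded tokens together define a map $\sigma$ on $V$. Transmit $\sigma(X)$.

*Step 4 (Unload).* After the ACK, decompose $A^S$ into types in a fixed way. Flow $i$ scans the summands with $A_i\ne0$ in nondecreasing order of $w_i$. It keeps a summand if the line $A_i$ of that summand is outside the span of $Z_i$ and the lines already kept. For each kept summand, the restriction of $\sigma$ joins the flow-$i$ queue of that type. The loaded tokens are discarded.

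All ties are broken by fixed rules.

### C. Performance Analysis

**Proposition 2.** *The coefficients in Step 2 always exist, and (I1) and (I2) always hold. Suppose the arrivals are as in Section II-A and $\mathbf R+\epsilon(1,1,1)\in\mathcal R$ for some $\epsilon>0$. Then*

$$\limsup_{n\to\infty}\frac1n\sum_{t\le n}\mathsf E|Q(t)|\le \frac B\epsilon,$$

*where $B$ depends only on $\max_m b_m$ and the bound on the arrivals. Moreover, the return time of $Q$ to $0$ has an exponential tail. Consequently, the decoding delay, the number of undecoded packets, and the number of packets stored at each node have means bounded uniformly in time.*

The proof is in Appendix D.

## V. The Combined Solution

**Proposition 3 (Main result).** *The linear capacity region of the three-flow downlink equals $\mathcal R$. It is achieved with $N=2$ over any field with at least three elements. For the arrivals of Section II-A, the scheme of Section IV stabilizes every interior point of $\mathcal R$, and no linear scheme stabilizes a point outside $\mathcal R$.*

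*Proof.* Propositions 1 and 2 give everything except block achievability. Let $\mathbf R$ be interior. Feed the message into the dynamic scheme through an artificial arrival process of slightly larger rate, padding with zeros once the message is exhausted. With probability tending to one, the whole message has arrived by time $(1-\eta)n$, for some fixed $\eta>0$, and the queues empty between that time and $n$. Finally, $\mathcal R$ is convex and has nonempty interior, so it is the closure of its interior. ∎

### A. Extensions for Multicast and Side Information

Allow one message class for each pair of disjoint sets $I\neq\emptyset$ and $J$ of receivers. This class has rate $R_{I,J}$, is wanted by the receivers in $I$, and is already known to those in $J$.

**Proposition 4.** *Proposition 3 holds for these message classes when $R_i$ in constraint $(i,r)$ of (3) is replaced by*

$$R_{i,r}=\sum_{I\ni i,\ I\cup J\in\mathcal D_r}R_{I,J}.$$

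*Proof.* In Appendix C, include the known symbols in $Y_i$. A symbol of class $(I,J)$ is a summand of type $I\cup J$. It contributes one to $\Phi$ exactly when $i\in I$ and $I\cup J\in\mathcal D_r$, which gives the converse.

In the scheme, such a symbol gives each flow $i\in I$ a token of type $I\cup J$. This preserves (I1) and (I2). The arrival term in Appendix D is then at most $2\sum_{i,r}\lambda_{i,r}R_{i,r}$. Every cut of flow $i$ contains type $i$, so at an interior point all constraints have a common slack $\epsilon>0$. The rest is unchanged. ∎

### B. Nonlinear Codes

Four of the six cuts bind all codes. This follows from the usual argument of pooling receivers into a degraded channel [2], [3], [4], [7], which we repeat in Appendix E.

**Lemma 4.** *Suppose $\mathbf R$ is achievable by arbitrary codes whose choice of modes does not depend on the messages. Then (3) holds for $r\in\{1,3,4,6\}$, for some numbers satisfying $0\le e_i\le\min(g_j,g_k)$ and $g_i\le\ell$ in each mode.*

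Hence our scheme is optimal among all these codes at every boundary point that $\mathcal R$ shares with this outer bound. Cuts 2 and 5 involve intersections of subspaces in an essential way, and we prove them only for linear codes.

## VI. An Exactly Solved Example

Take two qualities, each with a single mode and $b_m=1$. A *scatter* slot has frequency $f$ and reaches exactly one receiver, chosen uniformly. A *clear* slot reaches all three. This is the three-flow analogue of the example that motivates Premixing in [1]. Let $C_{\rm lin}(f)$ and $C(f)$ be the largest common rate per flow for linear and for arbitrary codes.

**Proposition 5.**

1. *The linear capacity is*
$$C_{\rm lin}(f)=\min\left\{\frac13,\ \frac{3-f}{8},\ \frac{8-4f}{19},\ \frac{6-4f}{11}\right\}.$$
2. *$C(f)=C_{\rm lin}(f)$ for $f\le 7/13$ and for $f\ge13/16$.*
3. *At $f=5/7$, the outer bound of Lemma 4 allows $2/7$, while $C_{\rm lin}=36/133<2/7$.*
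4. *At $f=13/16$ we have $C=1/4$, while whole-packet linear codes over any field achieve at most $211/856<1/4$.*

The proof is in Appendix E. At $f=13/16$, the optimal schedule delivers one packet to each receiver every four slots on average, as follows.

| Slot | Operation | Slots used |
|---|---|---|
| scatter | $x_1+x_2+x_3$ | $1$ |
| scatter | $t_1+t_2'$ | $3/4$ |
| scatter | row (f) | $3/2$ |
| clear | $x_{123}$ | $3/4$ |

## VII. Conclusion

We have determined the linear capacity region of the three-flow downlink with varying quality and rate adaptation. A finite set of operations and a queue-length-based scheduler achieve it with bounded expected backlog. The third flow adds two cuts that the degraded-channel bound misses, and it can make packet splitting necessary. We do not know whether those two cuts also bind nonlinear codes. The example of Section VI with $7/13<f<13/16$ is a concrete open case.

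## Appendix

### A. Proof of Lemma 2

Take $(i,j,k)=(1,2,3)$ and drop the flow index from $\delta$. Define

$$\Gamma=\{(a_1+a_3,\ a_2+a_3):a_l\in A_l\}\subseteq V^2 .$$

This is a tensor product with three lines in a plane, a construction used for rank inequalities in [12]. The kernel of $(a_1,a_2,a_3)\mapsto(a_1+a_3,a_2+a_3)$ is isomorphic to the triple intersection. Therefore

$$\dim\Gamma=\sum_l\dim A_l-\dim(A_1\cap A_2\cap A_3),\qquad \theta_S=\dim\Gamma^S-\dim\Gamma.$$

*The inequalities (2).* If $|S|\ge2$, then $\Gamma^S=\Gamma+X^2$, so $\theta_S=\theta$. Since $\Gamma^{\{2,3\}}=\Gamma^{\{2\}}+\Gamma^{\{3\}}$, we have $\theta\le\theta_{\{2\}}+\theta_{\{3\}}$. This is $\varphi_2+\varphi_3\le\theta$. By definition $\theta_{\{1\}}\le g_1$, which is $\theta\le g_1+\varphi_1$. Next,

$$\varphi_1=[\,0\times X\mid\Gamma^{\{1\}}].\tag{5}$$

Projecting onto the second coordinate gives $\varphi_1\ge[X|A_2+A_3]=e_1$. The other two inequalities of (2) are immediate. We show $\gamma_1\ge0$ below.

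*Cuts 1, 3, 4, 6.* Here $L_r=A_1\cap A_J$ with $A_J=\sum_{l\in J}A_l$, for $J=\{2,3\},\{2\},\{3\},\emptyset$ respectively. Thus $A_1/L_r\cong(A_1+A_J)/A_J$. If $S$ misses $J\cup\{1\}$, then $\delta_r=0$. Otherwise the modular law gives

$$A_1^S/(L_r^S+Z_1)\cong(A_1+A_J+X)/(A_J+X).$$

Hence $\delta_r=[X|A_J]-[X|A_J+A_1]$, and averaging over $S$ gives these four rows.

*Cut 5.* Put $z_r=[Z_1|L_r^S]$. Since $\dim A_1/L_5=\dim\Gamma-\dim A_2-\dim A_3$, we get

$$\delta_5=\sum_{l\in S\setminus\{1\}}g_l-\theta_S+z_5 .$$

Here $z_5=0$ if $1\notin S$, and $z_5=[X|A_2^S\cap A_3^S]$ otherwise. Therefore

$$\delta_5=\begin{cases}g_2+g_3-\theta-\gamma_1,&S=\{1\},\\ g_l-\theta+\varphi_l,&S=\{l\},\ l\ne1,\\ g_2+g_3-\theta,&|S|\ge2.\end{cases}$$

Averaging gives row 5. Since $\delta_5$ is nondecreasing in $S$, we also get $\gamma_1\ge0$.

*Cut 2.* Both before and after the transmission, $L_2=L_3+L_4$ and $L_5=L_3\cap L_4$. Hence

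$$\delta_2+\delta_5-\delta_3-\delta_4=z_2+z_5-z_3-z_4 .$$

The right side is zero if $1\notin S$. If $S\supseteq\{1,2\}$, then $z_2=z_3=0$ and $z_4=z_5$, so it is zero again. The case $S\supseteq\{1,3\}$ is symmetric.

Let $S=\{1\}$. Then $z_3=g_2$, $z_4=g_3$ and $z_5=g_2+g_3-\varphi_1-\gamma_1$. For $x\in X$, we have $(0,x)\in\Gamma^{\{1\}}$ exactly when $x=a_2+a_3$ with $a_2\in A_2$ and $a_3\in A_1^S\cap A_3$. Since $x\in A_1^S$, this is equivalent to $x\in L_2^S$. By (5), $z_2=\varphi_1$, so the right side is $-\gamma_1$. Averaging gives row 2. ∎

### B. Proof of Lemma 3

In Table II, each $e_i$ can be set to $0$ or $\varphi_i$ independently, without changing the other parameters. It therefore suffices to decompose the coordinates other than $e$.

Put $s_i=g_j+g_k-\varphi_i-\ell$, so that $\gamma_i=s_i^+$. We decompose $(\ell,\theta,g,\varphi)$ so that, for each $i$, the pieces never have $s_i$ of opposite signs. Then $\gamma$ decomposes too. The constraints to preserve are

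$$\varphi_i\ge0,\qquad g_i\le\ell,\qquad\varphi_j+\varphi_k\le\theta\le g_i+\varphi_i.\tag{6}$$

They imply that $\theta$, $g_i$ and $\ell$ are nonnegative.

*Step 1.* Row (a) has $s=0$ and meets all of (6) with equality except $\varphi_i\ge0$. Subtract it $\min_i\varphi_i$ times. After relabeling, $\varphi_3=0$.

*Step 2.* Row (b) has $s=0$. It has slack only in $\varphi_1\ge0$, $g_1\le\ell$ and $\varphi_2+\varphi_3\le\theta$. Because $\varphi_3=0$, the last of these follows from $\varphi_1+\varphi_2\le\theta$. So we may subtract row (b) until $\varphi_1=0$ or $g_1=\ell$.

If $\varphi_1$ is still positive, subtract row (c) $\varphi_1$ times. This keeps $g_1=\ell$. The only new constraint to check is $\theta\le g_1+\varphi_1$, which follows from $\theta\le g_3\le\ell$. Row (c) has $s=(0,1,1)$. The remainder has $s_2=g_3-\varphi_2\ge0$ and $s_3=g_2\ge0$, so the signs agree.

Repeat this step with the indices 1 and 2 exchanged. Now $\varphi=0$.

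*Step 3.* We are left with $0\le\theta\le\min_i g_i$ and $g_i\le\ell$. If $\ell=0$, nothing remains. Otherwise scale to $\ell=2$. By linear interpolation, assume $\theta=0$ or $\theta=\min_i g_i$. For $U$ uniform on $(0,1)$, put

$$G_i=\mathbf 1\{g_i>U\}+\mathbf 1\{g_i>2-U\}.$$

Then $\mathsf EG_i=g_i$. The rounding is monotone, so $\mathsf E\min_iG_i=\min_ig_i$. It almost surely commutes with $g\mapsto2-g$, so $G_j+G_k-2$ is zero or has the sign of $s_i$. We may thus assume $g\in\{0,1,2\}^3$, still with $\theta\in\{0,\min_i g_i\}$.

Suppose $\theta=0$. If $g=(1,1,1)$, this is row (f). Otherwise at most two coordinates equal 1. Write $g=\mathbf 1_I+\mathbf 1_{I'}$ with those coordinates in different sets. This gives two operations of row (e) with compatible signs.

Suppose $\theta=\min_ig_i>0$. Up to relabeling there are four cases.

- $g=(1,1,1)$ is row (g).
- $g=(2,1,1)$ is row (h).
- $g=(2,2,1)$ is row (d) plus row (e) with $I=\{1,2\}$. Both have $s\ge0$.
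- $g=(2,2,2)$ is twice row (d). ∎

### C. Proof of Proposition 1

Let $W_i$ be the span of the flow-$i$ symbols. Let $Y_i^t$ be the span of the forms received by receiver $i$ up to slot $t$, and put $A_i^t=W_i+Y_i^t$. The span $X_t$ of the forms sent in slot $t$, together with $A^{t-1}$, is an operation. Its outcome is $A^t$. Fix $i$ and $r$, and define

$$\Phi_t=\dim A_i^t/(Y_i^t+L_r(A^t)).$$

The messages are independent, so $L_r(A^0)=0$ and $\Phi_0=\dim W_i$. Also $\Phi_n\le\dim W_i/(W_i\cap Y_i^n)$, which is at most the number of undecoded symbols.

Divide both sides of the surjection following (1) by the image of $Y_i^{t-1}$. The kernel cannot grow, so

$$\Phi_{t-1}-\Phi_t\le\delta_{i,r}(S_t).$$

The operation is fixed before $S_t$ is drawn. Summing over $t$ and using Lemma 2 gives

$$nNR_i-o(n)\le\sum_{t\le n}\mathsf E\,\Delta^{m_t}_{i,r}(\pi^{(t)}),\tag{7}$$

where $m_t$ and $\pi^{(t)}$ are the mode and parameter vector of slot $t$. Put

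$$\pi_m=\frac1{nN}\sum_{t\le n}\mathsf E\big[\pi^{(t)}\mathbf 1\{m_t=m\}\big].$$

These vectors lie in $\Pi$. They satisfy the first part of (3) because $\dim X_t\le Nb_{m_t}$. By (7), they satisfy the second part up to $o(1)$. The region $\mathcal R$ is a projection of a polyhedron and hence closed, so $\mathbf R\in\mathcal R$.

With dynamic arrivals, each new flow-$i$ symbol adds a summand of type $i$. It raises $\Phi$ by one for flow $i$ and leaves it unchanged for the other flows. Thus (7) holds again. ∎

### D. Proof of Proposition 2

*Correctness.* Arrivals, flush slots and type conversions preserve (I1) and (I2).

Consider one summand in Step 2. By (I2), the new wanted form of flow $i$ lies in $\hat A_i$, so $\hat A_i$ cannot grow. Let $H_i$ be spanned by $Y_i$ and the other wanted forms of flow $i$. If $H_i=\hat A_i$, any coefficients work for this flow. Otherwise $\hat A_i/H_i$ is a line. The class of the new wanted form in this line is a linear function of $\alpha$, and it is nonzero at the $i$-th unit vector. So flow $i$ excludes one hyperplane of coefficient vectors. Three hyperplanes through the origin cannot cover a space over a field with at least three elements, so suitable coefficients exist.

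In Step 4, $Z_i$ and the kept lines span $A_i^S$. The new $\hat A_i$ therefore contains $\sigma(A_i^S)\supseteq\sigma(A_i)$. Thus $\hat A_i$ does not shrink, and the new tokens satisfy (I2).

*Drift.* The vector $Q$ is a Markov chain with bounded increments. In a four-step slot,

$$Q'=(Q-\mathrm{out})^++\mathrm{in}+\mathrm{arr},$$

where "out" counts the requested tokens, including those replaced by zero. For a constant $B_0$,

$$\|Q'\|^2-\|Q\|^2\le B_0+2\langle Q,\ \mathrm{arr}+\mathrm{in}-\mathrm{out}\rangle .$$

A token requested for type $\tau$ contributes exactly $w_i(\tau)$ to $\langle Q,\mathrm{out}\rangle$. A kept token of type $\tau$ contributes at most $w_i(\tau)$ to $\langle Q,\mathrm{in}\rangle$.

Fix a cut with $\lambda_{i,r}>0$. In each copy of the operation, flow $i$ requests $\dim A_i/L_r$ tokens with types in $\mathcal D_r$. Step 4 scans the types outside $\mathcal D_r$ first, so it keeps exactly $\dim A_i^S/(L_r^S+Z_i)$ tokens with types in $\mathcal D_r$. By (1) and Lemma 2, the conditional mean of $\langle Q,\mathrm{out}-\mathrm{in}\rangle$ is at least (4).

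Take vectors $\pi_m$ that satisfy (3) for $\mathbf R+\epsilon(1,1,1)$, with each $\gamma_i$ minimal. By Lemma 3, write $\pi_m=\sum_o y_{m,o}\pi(o)$ over the operations $o$ of Table II. Consider the rule that, under quality $c$, picks $(m,o)$ with probability $y_{m,o}\ell(o)/(b_mf_c)$ and otherwise idles. Under this rule, the mean of (4) is at least

$$2\sum_{i,r}\lambda_{i,r}(R_i+\epsilon).$$

The maximizer in Step 1 does at least as well. The arrivals contribute

$$\mathsf E\langle Q,\mathrm{arr}\rangle=2\sum_iR_iQ_{i,i}\le2\sum_{i,r}\lambda_{i,r}R_i .$$

A four-step slot therefore has drift at most $B_0-4\epsilon\sum_i\max_\tau Q_{i,\tau}$.

A flush slot has drift $O(1+|Q|)$ and probability $1/(1+|Q|)$, so it changes only the constant. Hence

$$\mathsf E\big[\|Q'\|^2-\|Q\|^2\mid Q\big]\le B_1-\tfrac45\epsilon|Q|.\tag{8}$$

Summing over time proves the bound on the mean queue length.

*Decoding.* We have $\|Q'\|-\|Q\|\le(\|Q'\|^2-\|Q\|^2)/(2\|Q\|)$. By (8), $\|Q\|$ has drift at most $-\epsilon/5$ outside a finite set, and its increments are bounded. So the return times to that set have exponential tails [13]. From each state of the set, a run of successful flush slots without arrivals reaches $0$ with positive probability. The return time to $0$ therefore has an exponential tail as well.

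At each visit to $0$, all packets are decoded and every node can clear its memory. By renewal at these visits, the time since the last visit and the time until the next have exponential tails, uniformly in $t$. The latter bounds the decoding delay. A constant times the former bounds the number of undecoded or stored packets. ∎

### E. Proofs of Lemma 4 and Proposition 5

*Proof of Lemma 4.* In this proof, $W_J$, $X_t$ and $Y_J^t$ denote messages, inputs and outputs as random variables. Measure entropy in packets. Condition throughout on the history of qualities, modes, reception sets and coding randomness, which is independent of the messages. Put

$$h_t(J)=H(X_t\mid W_J,Y_J^{t-1}).$$

This is nonincreasing in $J$, with $h_t(\emptyset)\le b_{m_t}$ and $h_t(\{1,2,3\})=0$.

For $i\notin J$, let $J'=J\cup\{i\}$, and let $p_{J'}$ be the probability that $S$ meets $J'$ in mode $m_t$. Fano's inequality and the chain rule give

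$$nR_i-o(n)\le I(W_i;Y_{J'}^n\mid W_J)\le\sum_{t\le n}\mathsf E\big[p_{J'}\,(h_t(J)-h_t(J'))\big].$$

For each mode, let $\ell$, $g_i$ and $e_i$ be the sums of $h_t(\emptyset)$, $h_t(\{i\})$ and $h_t(\{j,k\})$ over the slots using that mode, in expectation and divided by $n$. The four choices of $J$ give rows 1, 3, 4 and 6. Pass to a convergent subsequence. ∎

*Proof of Proposition 5.* Let $g,e,\varphi,\gamma$ denote averages over the three flows. Average Table I over the flows, and also average rows 3 and 4. The result is:

| Cut | Scatter | Clear |
|---|---|---|
| 1 | $e$ | $e$ |
| 2 | $\theta-\frac23\varphi-\frac43e$ | $\theta-2e$ |
| 3, 4 | $\frac23(g-e)$ | $g-e$ |
| 5 | $\frac43g-\theta+\frac23\varphi-\frac13\gamma$ | $2g-\theta$ |
| 6 | $\frac13(\ell-g)$ | $\ell-g$ |

Weighted sums of these five lines are:

| Weights | Scatter | Clear |
|---|---|---|
| (1,0,1,0,1) | $(\ell+g+e)/3\le\ell$ | $\ell$ |
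| (2,0,3,0,3) | $\ell+g\le2\ell$ | $3\ell-e$ |
| (2,0,3,0,6) | $2\ell$ | $6\ell-3g-e$ |
| (12,9,0,12,24) | $8\ell+8g-3\theta+2\varphi-4\gamma\le12\ell$ | $24\ell-6e-3\theta$ |
| (20,15,0,18,54) | $18\ell+6g-3\theta+2\varphi-6\gamma$ | $54\ell-10e-18g-3\theta$ |

The inequality in the fourth line uses $\gamma\ge2g-\varphi-\ell$ and $2\varphi\le\theta$. For a common rate $R$, the first four lines give

$$3R\le1,\qquad 8R\le3-f,\qquad 11R\le6-4f,\qquad 57R\le24-12f.$$

By Lemma 4, the first three of these hold for arbitrary codes.

For achievability, each of the following schedules gives every flow one packet of progress across every cut. Numbers denote slots, and a slot carries $2/\ell$ copies of its operation.

| $f$ | $R$ | Scatter slots | Clear slots |
|---|---|---|---|
| $0$ | $1/3$ | none | 1 of each $x_i$ |
| $1/3$ | $1/3$ | 1 of $x_1+x_2+x_3$ | 2 of (g) |
| $7/13$ | $4/13$ | the above, plus $3/4$ of $t_1+t_2'$ | 1 of (f), $1/2$ of $x_{123}$ |
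| $13/16$ | $1/4$ | the above, plus $3/2$ of (f) | $3/4$ of $x_{123}$ |
| $1$ | $2/11$ | the above, plus $9/4$ of $x_{123}$ | none |

These are the corner points of the claimed formula, and mixing the schedules gives the segments between them. This proves part 1. The fourth bound is the strict minimum only for $7/13<f<13/16$, which proves part 2.

For part 3, take $\ell=g_i=5/7$ and $e_i=2/7$ in scatter slots. Take $\ell=2/7$ and $g_i=e_i=0$ in clear slots. Then rows 1, 3, 4 and 6 all equal $2/7$.

For part 4, apply the last weighted sum to each slot in (7), with $N=1$. A slot with $X=0$ contributes nothing. Otherwise $\ell=1$ and each $g_i\in\{0,1\}$. Let $\nu=g_1+g_2+g_3$. By (2), $\gamma_i\ge g_jg_k-\varphi_i$, so the scatter entry is at most

$$18+\nu(3-\nu)+8\varphi-3\theta .$$

Also by (2), $\varphi_i\le\min(g_j,g_k)$.

- If $\nu\le2$, at most one $\varphi_i$ is nonzero. Then $3\varphi\le\theta$, and the entry is at most 20.
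- If $\nu=3$, then $2\varphi\le\theta$ and $\varphi\le1$ give the same bound.

The clear entry is at most 54. Hence $107R\le20f+54(1-f)$, which at $f=13/16$ reads $R\le211/856$. ∎

## References

[1] W.-C. Kuo and C.-C. Wang, "Robust and optimal opportunistic scheduling for downlink 2-flow network coding with varying channel quality and rate adaptation," arXiv:1410.1851.

[2] C.-C. Wang, "On the capacity of 1-to-K broadcast packet erasure channels with channel output feedback," *IEEE Trans. Inf. Theory*, 2012.

[3] M. Gatzianas, L. Georgiadis, and L. Tassiulas, "Multiuser broadcast erasure channel with feedback: Capacity and algorithms," *IEEE Trans. Inf. Theory*, 2013.

[4] C.-C. Wang and J. Han, "The capacity region of two-receiver multiple-input broadcast packet erasure channels with channel output feedback," *IEEE Trans. Inf. Theory*, 2014.

[5] M. Heindlmaier and S. Saeedi Bidokhti, "Capacity regions of two-receiver broadcast erasure channels with feedback and memory," arXiv:1612.01487.

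[6] A. Papadopoulos and L. Georgiadis, "Multiuser broadcast erasure channel with feedback and side information, and related index coding results," arXiv:1311.7245.

[7] Q. Geng, H. T. Do, R. Wu, M. Yuan, Y. Li, and W. Ding, "On the capacity region of broadcast packet erasure relay networks with feedback," arXiv:1312.1727.

[8] Y. Yao and S. A. Jafar, "The capacity of 3 user linear computation broadcast," arXiv:2206.10049.

[9] S. Lashgari, R. Tandon, and S. Avestimehr, "MISO broadcast channel with hybrid CSIT: Beyond two users," arXiv:1504.04615.

[10] M. A. Maddah-Ali and D. Tse, "Completely stale transmitter channel state information is still very useful," *IEEE Trans. Inf. Theory*, 2012.

[11] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, 1992.

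[12] K. Bérczi, B. Gehér, A. Imolay, L. Lovász, B. Maga, and T. Schwarcz, "Matroid products via submodular coupling," preprint, 2024.

[13] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, 1982.
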